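# How far mean uniformly stable function criteria can be improved: overshoot exponents and maximum cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much uniform stability the mean uniformly stable function (MUSF) condition can guarantee for randomly switched time-varying systems. We consider affine MUSF bounds and finite irreducible semi-Markov signals whose sojourn laws are finite mixtures of exponentials, which includes Markov signals. If some bound has a positive offset, no deterministic bound on the overshoot follows, however negative the slopes are. When the mean growth rate is negative, a power-law tail is guaranteed instead, and we study its best exponent. For signals without self-transitions, one spectral radius test determines this exponent within a factor of 2. When the signal and the comparison constants are reversible, we determine it exactly through a maximization over the cuts of the mode set, and construct a planar system attaining it. In that case a linear matrix inequality certifies at least the Goemans–Williamson fraction $0.878\ldots$ of the exponent. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time criterion guarantees a fraction above $16/17$, or, under the Unique Games Conjecture, above $0.878\ldots$.

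## I. Introduction

Multiple Lyapunov functions reduce the stability analysis of a randomly switched system to scalar estimates for its subsystems [2], [3]. For time-varying subsystems one uses indefinite multiple Lyapunov functions (iMLFs), which satisfy $\dot V_i\le\lambda_i(t)V_i$. Liu, He and Jiang [1] introduced the MUSF condition, which bounds the integral of $\lambda_i$ over a sojourn of length $s$ by a function $\varphi_i(s)$. Its basic instance is
$$\int_t^{t+s}\lambda_i(h)\,\mathrm dh\le a_is+b_i,\qquad t,s\ge0. \tag{1}$$
For $a_i<0$, this is the uniformly stable function condition of [4], [5]. The criterion in [1] charges the offset $b_i$ once per sojourn and asks that the resulting average growth be negative. Its authors emphasize the uniformity of the stability obtained, and name the reduction of conservatism as future work.

A uniform stability estimate is a bound on the overshoot of the Lyapunov function. Under random switching, the natural form of such a bound is that the overshoot exceeds $R$ with probability at most $CR^{-p}$. Let $\kappa^*$ be the supremum of the exponents $p$ guaranteed by the Lyapunov data. No criterion using only these data can certify more than $\kappa^*$.

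For constant rates, power tails are governed by a Perron eigenvalue; see [6]. The moment criteria of [5] allow a time-varying rate common to all modes. With mode-dependent rates, the moment equation is that of a population dispersing among time-varying patches. There it is known that oscillations out of phase can cause growth, and slow and fast limits have been computed for given periodic profiles [7], [8]. These results do not optimize over the class (1), in which the amplitude of $\lambda_i$ is unrestricted. To our knowledge, $\kappa^*$ has not been determined even for two modes.

For the signals and bounds described in the abstract, our contributions are as follows.

- A positive offset forces $\kappa^*<\infty$. Hence uniform almost sure stability with a deterministic radius, as defined and asserted in [1], does not follow from (1) for any choice of slopes.
- Estimating each sojourn separately costs a factor $e^{pb_i}$ in the $p$th moment. This factor can be replaced by $\cosh pb_i$. Without self-transitions, the resulting exponent is at least $\kappa^*/2$.
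- For reversible data, we find $\kappa^*$ and the worst-case growth rate of every moment, with matching examples.
- For reversible data, a linear matrix inequality (LMI) certifies $0.878\,\kappa^*$. Under the Unique Games Conjecture, beating the Goemans–Williamson fraction is NP-hard, already for Markov switching with a common Lyapunov function.

Several tools are borrowed. Large, fast oscillations are the mechanism of vibrational control [9]. Reductions from maximum cut to robustness problems go back to [10], and other hardness results for switched systems appear in [11], [12]. Our LMI adapts the diagonal correction of [13], and its analysis uses the rounding of [14].

Section II gives the model. Section III presents an illustrative example, two estimates and the main theorems. Section IV gives numerical examples, and Section V concludes.

*Notations:* $\rho$ is the spectral radius, and $\operatorname{sa}$ is the largest real part of an eigenvalue. The relation $\le$ is entrywise, $\preceq$ is the semidefinite order, and $\circ$ is the entrywise product. A correlation matrix is positive semidefinite with unit diagonal. A constant $C\ge1$ may change from line to line. It may depend on the data, the signal law and $p$, but not on time, on initial conditions or, in upper bounds, on the system.

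## II. Model formulation and preliminaries

Consider
$$\dot x(t)=f_{r(t)}(t,x(t)),\qquad x(t_0)=\phi\ne0,\quad t_0\ge0, \tag{2}$$
with modes $\mathbb S=\{1,\dots,N\}$, $N\ge2$. Each $f_i$ is piecewise continuous in $t$ and locally Lipschitz in $x$, with $f_i(t,0)=0$. A sojourn in mode $r_0$ begins at $t_0$, and the subsequent modes $r_n$ are entered at times $t_n$. The following assumption holds throughout, except in Example 3.

**Assumption 1.** The signal is semi-Markov. Its embedded chain has an irreducible transition matrix $[p_{ij}]$ with stationary law $\bar\pi$. The sojourn time $S_i$ in mode $i$ is independent of the next mode and has density $\sum_{k\in\mathbb U_i}w_kq_ke^{-q_ks}$. Here the sets $\mathbb U_i$ are finite and disjoint, and $w_k,q_k>0$.

Markov signals correspond to $|\mathbb U_i|=1$ and $p_{ii}=0$. Put $m_i=\mathbb E[S_i]$ and $\pi_i=\bar\pi_im_i/\sum_j\bar\pi_jm_j$.

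**Definition 1.** Fix data $a_i\in\mathbb R$, $b_i\ge0$ and $\mu_{ij}>0$, with $\mu_{ii}=1$ and $\mu_{ij}\le\mu_{in}\mu_{nj}$ for all modes $i,j,n$. The class $\mathfrak C$ consists of the systems (2), of any dimension, that admit $\mathcal C^1$ functions $V_i$ and deterministic piecewise continuous rates $\lambda_i$ such that, for all $t,x,i,j$:

- (A.1) $\alpha_1(|x|)\le V_i(t,x)\le\alpha_2(|x|)$, where $\alpha_1,\alpha_2\in\mathcal K_\infty$;
- (A.2) $\partial_tV_i+\partial_xV_i\,f_i\le\lambda_i(t)V_i$;
- (A.3) $V_i\le\mu_{ij}V_j$;
- (A.4) the bound (1) holds.

**Remark 1.** The triangle inequality for $\mu$ loses nothing, because (A.3) can be chained. Under Assumption 1, every MUSF satisfies some bound (1): splitting into unit intervals bounds its integral by $\lfloor s\rfloor\varphi_i(1)+\max_{[0,1]}\varphi_i$. Our sufficient conditions therefore apply to all MUSFs. Our optimality statements concern the affine bounds (1).

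**Definition 2.** Write $v(t)=V_{r(t)}(t,x(t))$. The overshoot is $\mathcal O=\sup_{t\ge t_0}v(t)/v(t_0)$. Let $\Psi(R)$ be the supremum of $\mathbb P[\mathcal O\ge R]$ over all systems in $\mathfrak C$, their iMLFs, and $t_0,r_0,\phi$. The *overshoot exponent* is
$$\kappa^*=\sup\Big\{p\ge0:\ \sup_{R\ge1}R^p\,\Psi(R)<\infty\Big\}.$$

By (A.1), each $p<\kappa^*$ yields the estimate
$$\mathbb P\Big[\sup_{t\ge t_0}|x(t)|\ge\epsilon\Big]\le C\left(\frac{\alpha_2(|\phi|)}{\alpha_1(\epsilon)}\right)^p,$$
uniformly in $t_0$.

A switch from $i$ to $j$ multiplies $v$ by at most $\mu_{ji}$. Define the mean growth rate
$$\Gamma=\sum_i\frac{\pi_i}{m_i}\Big(a_im_i+\sum_jp_{ij}\ln\mu_{ji}\Big).$$
With this order of indices, condition (S.4) of [1] reads $\Gamma+\sum_i\pi_ib_i/m_i<0$.

We call the elements of $\mathbb U_i$ the *phases* of mode $i$. The signal is realized by a Markov process $z(t)$ that jumps from $k\in\mathbb U_i$ to $l\in\mathbb U_j$ at rate $q_{kl}=q_kp_{ij}w_l$, where $l=k$ is allowed. A mode-indexed quantity with a phase subscript is evaluated at the mode of that phase.

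For $p\ge0$ and an entrywise positive $N\times N$ matrix $\xi$, set $M_i(p)=\mathbb E[e^{pa_iS_i}]$ and
$$G(p,\xi)=\operatorname{diag}(pa_k-q_k)+[q_{kl}\,\mu_{lk}^p\,\xi_{kl}]_{k,l},\qquad K(p,\xi)=[M_i(p)\,p_{ij}\,\mu_{ji}^p\,\xi_{ij}]_{i,j}.$$
We put $\rho(K)=\infty$ if some $M_i(p)$ is infinite.

**Lemma 1.** $\operatorname{sa}G(p,\xi)\le0$ if and only if $\rho(K(p,\xi))\le1$.

*Proof.* By Perron–Frobenius theory, the two statements mean that $Gh\le0$ for some $h>0$, and that $K\bar h\le\bar h$ for some $\bar h>0$. Given $h$, put $\bar h_j=\sum_{l\in\mathbb U_j}w_lh_l$. Then $q_k>pa_k$, and for $k\in\mathbb U_i$,
$$h_k\ge\frac{q_k}{q_k-pa_k}\sum_jp_{ij}\mu_{ji}^p\xi_{ij}\bar h_j .$$
Averaging with the weights $w_k$ gives $\bar h\ge K\bar h$. Conversely, given $\bar h$, define $h_k$ by the right side. Its weighted averages form the vector $K\bar h\le\bar h$, so $Gh\le0$. ∎

## III. Main results

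### A. An illustrative example

Let two modes alternate at Markov rate $q$, with
$$\dot x=\tfrac12\big(a\pm\dot g(t)\big)x,\qquad V=x^2,\qquad |g|\le b/2,\quad a<0<b .$$
Both subsystems are uniformly exponentially stable, and the condition of [1] is $a+qb<0$.

Take $g(t)=-\frac b2\cos\omega t$ with $b+a\pi/\omega>0$, and start at $t_0=0$ in the mode with the plus sign. If the switches occur at the multiples of $\pi/\omega$, each sojourn multiplies $v$ by $e^{b+a\pi/\omega}>1$. Any finite number of switches fall near these times with positive probability. So the overshoot has no deterministic bound.

To guess its tail, observe that each switch leaves a term $\pm2g(t_n)$ in $\ln v$. If $g$ alternates rapidly between $\pm b/2$, these terms resemble independent fair choices of $\pm b$. This suggests that $\mathbb E[v^p]$ grows at rate $pa+q(\cosh pb-1)$. Theorem 5 will show that this is exactly the worst rate. With more modes, one must also choose which modes oscillate against which, and this choice is a cut.

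### B. An upper estimate and an extremal system

Let $\mathbb B=\prod_i[-b_i/2,b_i/2]$. For $g\in\mathbb B$, write $\xi^g_{ij}=e^{p(g_i-g_j)}$.

**Lemma 2.** Let $p>0$ and $\gamma\in\mathbb R$. Suppose that a positive diagonal matrix $W$ satisfies
$$y^TWG(p,\xi^g)y\le\gamma\,y^TWy\qquad\text{for all }y\ge0,\ g\in\mathbb B. \tag{3}$$
Then every system in $\mathfrak C$ and every bounded stopping time $\tau\ge t_0$ satisfy
$$\mathbb E\big[e^{-\gamma(\tau-t_0)}v(\tau)^p\big]\le Cv(t_0)^p. \tag{4}$$
If $\gamma\le0$, then $\Psi(R)\le CR^{-p}$.

*Proof.* Define
$$g_i(t)=\max_{t_0\le s\le t}\int_s^t(\lambda_i(h)-a_i)\,\mathrm dh-\frac{b_i}2 .$$
This function is continuous, and $g(t)\in\mathbb B$ by (A.4). Moreover, $\int_s^t(\lambda_i-a_i)\le g_i(t)-g_i(s)$ for $t_0\le s\le t$. Applying (A.2) and (A.3) on successive sojourns gives $v(t)\le Cv(t_0)Z(t)$, where
$$Z(t)=e^{\int_{t_0}^ta_{r(s)}\mathrm ds}\prod_{t_0<t_n\le t}\mu_{r_nr_{n-1}}\,e^{g_{r_{n-1}}(t_n)-g_{r_n}(t_n)} .$$

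Suppose $\tau\le T$. Put $G(t)=G(p,\xi^{g(t)})$, and solve $\dot h=-G(t)h$ backward from $h(T+1)=(1,\dots,1)^T$. In phase $k$, the process $Z(t)^ph_{z(t)}(t)$ has drift $Z^p(\dot h+Gh)_k=0$. It is a martingale on $[t_0,T]$, because the number of jumps is dominated by a Poisson variable and the jump factors of $Z$ are bounded.

There are constant irreducible Metzler matrices $G_\pm$, independent of the system, with $G_-\le G(t)\le G_+$. Comparison of positive systems gives
$$e^{G_-}h(t+1)\le h(t)\le e^{G_+}h(t+1),\qquad t\le T.$$
Both exponentials are entrywise positive. Hence, with $\beta(t)=(h^TWh)^{1/2}$, we have $C^{-1}\beta(t)\le h_k(t)\le C\beta(t)$ for all $k$ and $t\le T$. By (3), $e^{\gamma t}\beta(t)$ is nondecreasing. Optional stopping now yields
$$C\beta(t_0)\ge\mathbb E\big[Z(\tau)^ph_{z(\tau)}(\tau)\big]\ge C^{-1}\beta(t_0)\,\mathbb E\big[e^{-\gamma(\tau-t_0)}Z(\tau)^p\big].$$
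This proves (4).

For the last assertion, stop at time $T$ or when $v/v(t_0)$ first reaches $R'<R$. Then let $T\to\infty$ and $R'\uparrow R$. ∎

**Lemma 3.** Let $g^1,\dots,g^L\in\mathbb B$, and put
$$\bar\xi=\frac1L\sum_{n=1}^L\xi^{g^n},\qquad\gamma(p)=\operatorname{sa}G(p,\bar\xi).$$
There is a planar system in $\mathfrak C$, positively homogeneous of degree one in $x$, such that
$$\mathbb E\big[e^{-\gamma(p)(\tau-t_0)}v(\tau)^p\big]\ge C^{-1}v(t_0)^p. \tag{5}$$
This holds for all $p>0$, all $t_0,r_0$, all $\phi$ on the positive horizontal axis, and all bounded stopping times $\tau\ge t_0$. If all $\mu_{ij}=1$, a scalar linear system suffices. In particular,
$$0<p<\kappa^*\quad\Longrightarrow\quad\rho(K(p,\bar\xi))\le1. \tag{6}$$

*Proof.* We first construct the system. Let $\hat g(t)=g^n$ when $\lfloor e^t\rfloor\equiv n\pmod L$. Smooth its jumps on intervals of finite total length. This gives a smooth curve $g(t)\in\mathbb B$ with $\int_0^\infty|g-\hat g|\,\mathrm dt<\infty$. The rates $\lambda_i=a_i+\dot g_i$ satisfy (A.4).

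Use polar coordinates $(\varrho,\theta)$. Choose distinct angles $\theta_1,\dots,\theta_N\in[0,1]$ and a smooth partition of unity $\psi_1,\dots,\psi_N$ on the circle with $\psi_n(\theta_n)=1$. Set
$$\omega_i(\theta)=\sum_n\psi_n(\theta)\ln\mu_{in},\qquad V_i=\varrho^4e^{\omega_i(\theta)}.$$
The triangle inequality gives $\omega_j-\omega_i\le\ln\mu_{ji}$, with equality at $\theta_i$. Thus (A.1) and (A.3) hold. Define subsystem $i$ by
$$\dot\theta=-e^t\sin(\theta-\theta_i),\qquad\dot\varrho=\tfrac14\big(\lambda_i(t)-\omega_i'(\theta)\dot\theta\big)\varrho. \tag{7}$$
This field is homogeneous and smooth off the origin, hence Lipschitz in $x$ on bounded time intervals. It satisfies $\dot V_i=\lambda_iV_i$. If all $\mu_{ij}=1$, then $\omega_i=0$ and the radial equation alone suffices.

We next prove (5). The arc $[0,1]$ is invariant, so $d(t)=|\theta(t)-\theta_{r(t)}|\le1$. Between switches, $\dot d=-e^t\sin d$.

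Fix $p$, and write $\gamma=\gamma(p)$, $\bar G=G(p,\bar\xi)$ and $\hat G(t)=G(p,\xi^{\hat g(t)})$. Choose $h>0$ with $\bar Gh=\gamma h$, and put
$$\eta_k(t)=\frac1{h_k}\int_t^\infty\big((\hat G(s)-\bar G)h\big)_k\,\mathrm ds .$$
As a function of $e^s$, the integrand is $L$-periodic with mean zero. Substitution and integration by parts show that the improper integral converges and that $|\eta_k(t)|\le Ce^{-t}$.

For a constant $J>0$ to be chosen, define
$$H(t)=\big(v(t)e^{-g_{r(t)}(t)}\big)^p\,h_{z(t)}\exp\big\{\eta_{z(t)}(t)-Je^{-t}d(t)-\gamma(t-t_0)\big\}.$$
Almost everywhere, $\dot\eta_k=\gamma-(\hat Gh)_k/h_k$. Also $\sin d\ge d/2$. So between jumps, in phase $k$,
$$\dot H/H\ge pa_k-(\hat Gh)_k/h_k+Jd/2. \tag{8}$$

A jump from $k\in\mathbb U_i$ to $l\in\mathbb U_j$ multiplies $v$ by $e^{\omega_j(\theta)-\omega_i(\theta)}\ge\mu_{ji}e^{-Cd}$, where $d$ is evaluated just before the jump. It therefore multiplies $H$ by at least
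$$\mu_{lk}^p\,\xi_{kl}^{\hat g(t)}\,\frac{h_l}{h_k}\,e^{-C\Delta},\qquad\Delta=d+|g-\hat g|+(1+J)e^{-t},$$
with $C$ independent of $J$. Since $e^{-s}\ge1-s$, the jumps contribute at least
$$\sum_lq_{kl}\mu_{lk}^p\xi_{kl}^{\hat g(t)}\frac{h_l}{h_k}-q_k-C_1\Delta=\frac{(\hat Gh)_k}{h_k}-pa_k-C_1\Delta \tag{9}$$
to the drift of $H$ divided by $H$. The constant $C_1$ is also independent of $J$.

Take $J=2C_1$ and add (8) and (9). The drift of $H$ is at least $-\epsilon(t)H$, where
$$\epsilon(t)=C_1\big(|g(t)-\hat g(t)|+(1+J)e^{-t}\big)$$
is deterministic and integrable on $[0,\infty)$. Hence $H(t)\exp\int_{t_0}^t\epsilon$ is a submartingale, with integrability as in Lemma 2. Its ratio to $e^{-\gamma(t-t_0)}v(t)^p$ lies between two positive constants. Optional stopping proves (5).

Finally, if $p<\kappa^*$, then $\mathbb E[\mathcal O^p]<\infty$. Thus (5) forces $\gamma(p)\le0$, and Lemma 1 gives (6). ∎

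### C. Overshoot of time-varying systems with semi-Markov switching

Define
$$\kappa_c=\sup\Big\{p\ge0:\ \rho\big([\cosh(pb_i)\,M_i(p)\,p_{ij}\,\mu_{ji}^p]\big)\le1\Big\}. \tag{10}$$

**Theorem 4.** Under Assumption 1, the following hold.

1. $\kappa^*\ge\kappa_c$, and $\kappa_c>0$ if $\Gamma<0$.
2. If all $p_{ii}=0$, then $\kappa^*\le2\kappa_c$. If the transition graph is bipartite and all $b_i$ are equal, then $\kappa^*=\kappa_c$.
3. If some $b_i>0$, then $\kappa^*<\infty$. Moreover, some system in $\mathfrak C$ satisfies $\mathbb P[\sup_t|x(t)|\ge1]>0$ for arbitrarily small $\phi$.

*Proof.* (1) Let $p>0$ satisfy the inequality in (10). Put $d_k=q_k-pa_k>0$ and $F=[q_{kl}\mu_{lk}^p]$. By Lemma 1, some $h>0$ satisfies
$$(Fh)_k\le\frac{d_kh_k}{\cosh pb_k}.$$
So $F-\operatorname{diag}(d_k/\cosh pb_k)$ has nonpositive Perron eigenvalue. Its left Perron vector $\ell>0$ satisfies $(\ell^TF)_k\le d_k\ell_k/\cosh pb_k$.

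Take $W=\operatorname{diag}(\ell_k/h_k)$ and write $y_k=h_ku_k$. For $g\in\mathbb B$, bounding each product by half the sum of the squares gives
$$\begin{aligned}y^TWG(p,\xi^g)y&=\sum_{k,l}\ell_kF_{kl}h_l\,(e^{pg_k}u_k)(e^{-pg_l}u_l)-\sum_k\ell_kh_kd_ku_k^2\\&\le\sum_k\ell_kh_kd_ku_k^2\Big(\frac{\cosh2pg_k}{\cosh pb_k}-1\Big)\le0.\end{aligned}$$
Lemma 2 yields $p\le\kappa^*$.

At $p=0$, the spectral radius in (10) is the simple eigenvalue $1$. Its derivative there is $\sum_i\bar\pi_i(a_im_i+\sum_jp_{ij}\ln\mu_{ji})$, a positive multiple of $\Gamma$. Hence $\kappa_c>0$ when $\Gamma<0$.

(2) Apply Lemma 3 to the points $(\sigma_ib_i/2)_i$ for all $\sigma\in\{\pm1\}^N$. For $i\ne j$, this gives $\bar\xi_{ij}=c_ic_j$, where $c_i=\cosh(pb_i/2)$. Let $0<p<\kappa^*$. By (6) and a diagonal similarity, some $h>0$ satisfies
$$c_i^2M_i(p)\sum_jp_{ij}\mu_{ji}^ph_j\le h_i .$$
Taking square roots and applying Jensen's inequality twice, we get
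$$c_iM_i(p/2)\sum_jp_{ij}\mu_{ji}^{p/2}\sqrt{h_j}\le\sqrt{h_i}.$$
Thus $p/2\le\kappa_c$.

In the bipartite case with $b_i=b$, let $\sigma$ mark the two sides and use the two points $\pm b\sigma/2$. Then $\bar\xi_{ij}=\cosh pb$ on every transition, and (6) gives $\kappa^*\le\kappa_c$.

(3) Use all sign vectors again. Choose a simple cycle of transitions, of length at least two, through a mode $i$ with $b_i>0$. The product of the constants $\mu$ around it is at least $1$. Each $M_j(p)$ is at least a fixed positive multiple of $1/(1+p)$, while $c_i$ grows exponentially in $p$. So the product of the entries of $K(p,\bar\xi)$ around the cycle tends to infinity.

It follows that $\gamma(p)>0$ for some $p$. By (5), the corresponding system has $\mathbb E[\mathcal O^p]=\infty$. Therefore $\kappa^*\le p$, and $\mathcal O$ is not essentially bounded. Homogeneity gives the last claim. ∎

**Remark 2.** Part 3 holds for all slopes $a_i$, including those satisfying (S.4). So the uniform stability assertion of [1, Theorem 2] fails if the radius $\delta(\epsilon)$ is deterministic, as it is in [1, Definition 2]. The bound $M$ in that proof depends on the sample path. This does not affect the almost sure convergence conclusions of [1].

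### D. The exact exponent for reversible data

**Assumption 2.** We have $\bar\pi_ip_{ij}=\bar\pi_jp_{ji}$ for all $i,j$. There are $\beta_i>0$ with $\beta_i\mu_{ji}=\beta_j\mu_{ij}$ whenever $p_{ij}>0$.

The second condition holds for the usual choices $\mu_{ij}=\mu$ and $\mu_{ij}=\mu_i$, $i\neq j$. Both conditions hold whenever the transition graph is a tree, and in particular for two modes.

For $\sigma\in\{\pm1\}^N$, define
$$\zeta^\sigma_{ij}(p)=\cosh\frac{p(\sigma_ib_i-\sigma_jb_j)}2,\qquad\Lambda(p)=\max_\sigma\operatorname{sa}G(p,\zeta^\sigma(p)).$$

**Theorem 5.** Under Assumptions 1 and 2, the following hold.

1. For each $p>0$, every system in $\mathfrak C$ satisfies
$$\mathbb E[v(t)^p]\le Ce^{\Lambda(p)(t-t_0)}v(t_0)^p.$$
One system (7), started on the positive horizontal axis, satisfies the reverse inequality with $C^{-1}$ in place of $C$.
2. The overshoot exponent is
$$\kappa^*=\sup\Big\{p\ge0:\ \max_\sigma\rho\big(K(p,\zeta^\sigma(p))\big)\le1\Big\}. \tag{11}$$
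3. If $\Gamma<0$ and some $b_i>0$, then $0<\kappa^*<\infty$ and
$$C^{-1}R^{-\kappa^*}\le\Psi(R)\le CR^{-\kappa^*},\qquad R\ge1.$$
A single planar system attains the lower bound for all $R$ and $t_0$. It can be taken scalar and linear if all $\mu_{ij}=1$.

*Proof.* For $k\in\mathbb U_i$, put $W_{kk}=\bar\pi_iw_k\beta_i^p/q_k$. Then
$$W_{kk}\,q_{kl}\,\mu_{lk}^p=\bar\pi_ip_{ij}w_kw_l(\beta_i\mu_{ji})^p,\qquad l\in\mathbb U_j,$$
which is symmetric in $k,l$. With $\nu_{ij}=\sqrt{\mu_{ij}\mu_{ji}}\ge1$, it follows that
$$A(p,\xi):=W^{1/2}G(p,\xi)W^{-1/2}=\operatorname{diag}(pa_k-q_k)+\big[\sqrt{q_{kl}q_{lk}}\;\nu_{kl}^p\,\xi_{kl}\big]. \tag{12}$$

The quadratic form $y^TA(p,\xi^g)y$ is unchanged if each $\xi^g_{ij}$ is replaced by $\cosh p(g_i-g_j)$. For $y\ge0$ it is convex in $g$, so it is largest at a vertex $(\sigma_ib_i/2)_i$ of $\mathbb B$. Thus
$$y^TA(p,\xi^g)y\le\max_\sigma y^TA(p,\zeta^\sigma(p))y\le\Lambda(p)|y|^2 .$$
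So Lemma 2 applies with $\gamma=\Lambda(p)$.

Conversely, take a maximizing $\sigma$ and apply Lemma 3 to the two points $\pm(\sigma_ib_i/2)_i$. Their average weight is $\bar\xi=\zeta^\sigma(p)$, so $\gamma(p)=\Lambda(p)$. This proves part 1. Lemmas 1 and 2 and implication (6) then give part 2.

For part 3, Theorem 4 gives $0<\kappa^*<\infty$. The entries of $A(p,\zeta^\sigma(p))$ are convex in $p$, and its largest eigenvalue is the maximum of its quadratic form over nonnegative unit vectors. Hence $\Lambda$ is convex.

At $p=0$, the matrix $G$ is the generator of $z$, whose stationary law is proportional to $\bar\pi_iw_k/q_k$. Differentiating its simple zero eigenvalue for each $\sigma$ gives $\Lambda(0)=0$ and $\Lambda'(0+)=\Gamma<0$. Consequently $\Lambda(\kappa^*)=0$, and $\Lambda<0$ on $(0,\kappa^*)$. The upper tail bound follows from Lemma 2.

Now let $p=\kappa^*$, and take the system from Lemma 3 for a maximizing $\sigma$. Let $\tau$ be the first time that $v\ge Rv(t_0)$. When $\tau$ is finite, $v(\tau)\le\bar\mu Rv(t_0)$, where $\bar\mu=\max\mu_{ij}$. Apply (5) at $\min(\tau,T)$, and then part 1 with exponent $p/2$:
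$$\begin{aligned}C^{-1}&\le(\bar\mu R)^p\,\mathbb P[\tau\le T]+R^{p/2}\,\mathbb E\big[(v(T)/v(t_0))^{p/2}\big]\\&\le(\bar\mu R)^p\,\mathbb P[\tau\le T]+CR^{p/2}e^{\Lambda(p/2)(T-t_0)}.\end{aligned}$$
Letting $T\to\infty$ proves the lower bound. ∎

**Remark 3.** The coefficients of (7) are unbounded in time, as are those of the examples in [1]. Restricting $\mathfrak C$ to systems with bounded coefficients would not improve the exponent. For a given $R$, choose $T$ so that the last error term is at most half of the left side, and freeze $g(t)$ and the factor $e^t$ after time $T$.

**Remark 4.** Under the hypotheses of part 3, attractivity is also uniform in probability. Let $0<p<\kappa^*$ and $R>0$. Applying (4) at a first passage after $t_0+T$ gives
$$\mathbb P\Big[\sup_{t\ge t_0+T}v(t)\ge Rv(t_0)\Big]\le CR^{-p}e^{\Lambda(p)T},\qquad\Lambda(p)<0.$$

### E. An LMI criterion and a lower bound for all efficient criteria

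Formula (11) involves exponentially many cuts. We use two published facts about cuts. Let
$$\alpha=\min_{0<\theta\le\pi}\frac{2\theta}{\pi(1-\cos\theta)}=0.878\ldots$$

- (F.1) For every correlation matrix $X$, there is a random sign vector $\sigma$ with $\mathbb P[\sigma_i\ne\sigma_j]\ge\alpha(1-X_{ij})/2$ for all $i,j$ [14].
- (F.2) Approximating the maximum cut weight of a graph with positive integer weights within any fixed factor above $16/17$ is NP-hard [15]. Under the Unique Games Conjecture, the same holds for any fixed factor above $\alpha$ [16], [17].

Put $c_i=\cosh(pb_i/2)$, $s_i=\sinh(pb_i/2)$, $D_c=\operatorname{diag}(c_i)$, $D_s=\operatorname{diag}(s_i)$ and
$$B=\Big[\sqrt{M_i(p)M_j(p)\,p_{ij}p_{ji}}\;\nu_{ij}^p\Big].$$
For a given $p$, consider the following LMI in a diagonal matrix $D$:
$$D_sBD_s+D\succeq0,\qquad D_cBD_c+D\preceq I. \tag{13}$$
It is declared infeasible if some $M_i(p)$ is infinite.

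**Theorem 6.** Let Assumptions 1 and 2 hold, and let $p>0$. If (13) is feasible, then $\Psi(R)\le CR^{-p}$. Conversely, (13) is feasible whenever $p\le\alpha\kappa^*$.

*Proof.* By Assumption 2, $K(p,\xi)$ is diagonally similar to $B\circ\xi$. Let $\Sigma=\operatorname{diag}(\sigma)$. Since $\zeta_{ij}^\sigma=c_ic_j-s_is_j\sigma_i\sigma_j$, the LMI gives
$$B\circ\zeta^\sigma=D_cBD_c-\Sigma D_sBD_s\Sigma\preceq D_cBD_c+D\preceq I .$$
Thus $\Lambda(p)\le0$ by Lemma 1, and Lemma 2 gives the tail bound.

For the converse, let $0<p\le\kappa^*$ be finite. Then $\Lambda(p)\le0$ by convexity. We show that (13) is feasible at the exponent $\alpha p$.

For a correlation matrix $X$, put $\zeta^X_{ij}(p)=c_ic_j-s_is_jX_{ij}$, and let $\sigma$ be as in (F.1). Fix $i,j$ and write
$$u_\pm=p|b_i\pm b_j|/2,\qquad x=(1-X_{ij})/2,\qquad\nu=\nu_{ij}.$$
Then
$$\begin{aligned}\zeta_{ij}^X(\alpha p)&=\cosh\alpha u_-+x(\cosh\alpha u_+-\cosh\alpha u_-),\\\mathbb E[\zeta_{ij}^\sigma(p)]&\ge\cosh u_-+\alpha x(\cosh u_+-\cosh u_-).\end{aligned}$$
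Convexity of $t\mapsto\nu^{tp}\cosh tu_-$ and the power series of $\cosh$ give, respectively,
$$\begin{aligned}\nu^{\alpha p}\cosh\alpha u_-&\le1-\alpha+\alpha\nu^p\cosh u_-,\\\cosh\alpha u_+-\cosh\alpha u_-&\le\alpha^2(\cosh u_+-\cosh u_-).\end{aligned}$$
Since $\nu\ge1$, we obtain $\nu^{\alpha p}\zeta^X_{ij}(\alpha p)\le1-\alpha+\alpha\nu^p\,\mathbb E[\zeta^\sigma_{ij}(p)]$.

Let $A_0$ be the matrix (12) with $p=0$ and all weights equal to one. We have proved the entrywise inequality
$$A(\alpha p,\zeta^X(\alpha p))\le(1-\alpha)A_0+\alpha\,\mathbb E\big[A(p,\zeta^\sigma(p))\big].$$
The right side is negative semidefinite, and $\operatorname{sa}$ is entrywise monotone on Metzler matrices. By Lemma 1, all $M_i(\alpha p)$ are finite, and at the exponent $\alpha p$,
$$B\circ\zeta^X\preceq I\qquad\text{for every correlation matrix }X. \tag{14}$$

At this exponent, minimize $t$ over $t$ and diagonal $D$, subject to $D_sBD_s+D\succeq0$ and $D_cBD_c+D\preceq tI$. The dual program maximizes
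$$\operatorname{tr}(D_cBD_cY)-\operatorname{tr}(D_sBD_sZ)$$
over $Y,Z\succeq0$ with equal diagonals and $\operatorname{tr}Y=1$. Both programs are strictly feasible, so their optima are equal and attained.

For a dual feasible pair, put $y_i=\sqrt{Y_{ii}}$. Then $|y|=1$ and $Y_{ij}\le y_iy_j$. Also $Z_{ij}=y_iy_jX_{ij}$ for some correlation matrix $X$. As $D_cBD_c$ is entrywise nonnegative, the dual objective is at most $y^T(B\circ\zeta^X)y$, which is at most $1$ by (14). Hence (13) is feasible. ∎

For renewal switching with independently drawn modes, the LMI yields a scalar test.

**Corollary 7.** Let Assumption 1 hold with $p_{ij}=p_j$ and all $\mu_{ij}=1$. If $p>0$ and $\sum_ip_iM_i(p)\cosh^2(pb_i/2)\le1$, then $\Psi(R)\le CR^{-p}$.

*Proof.* Assumption 2 holds, and $B$ is positive semidefinite of rank one. The given sum is the trace of $D_cBD_c$. So $D=0$ solves (13). ∎

We now bound what any efficient criterion can achieve, whatever its form.

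**Theorem 8.** Consider the instances with a reversible Markov signal having rational transition rates and unit exit rates, and with data
$$\mu_{ij}=1,\qquad b_i=1,\qquad a_i=-\varepsilon,$$
where $\varepsilon>0$ is rational. Fix $\vartheta\le1$, and suppose that a polynomial-time algorithm returns a number in $[\vartheta\kappa^*,\kappa^*]$ on every such instance. If $\vartheta>16/17$, then $\mathrm P=\mathrm{NP}$. Under the Unique Games Conjecture, the same conclusion holds if $\vartheta>\alpha$.

*Proof.* Maximum cuts add over components, so consider a connected loopless graph on $N\ge2$ vertices. Let its integer edge weights be $e_{ij}$, with total $E$ and weighted degrees $d_i$. Let $\chi_\sigma$ be the fraction of the weight cut by $\sigma$, and put $\chi=\max_\sigma\chi_\sigma\ge1/2$.

Take $p_{ij}=e_{ij}/d_i$. This chain is reversible with $\bar\pi_i=d_i/(2E)$. Let $U=[e_{ij}/\sqrt{d_id_j}]$, and let $U_\sigma$ retain only its entries with $\sigma_i\ne\sigma_j$. With $\eta=\cosh p-1$, formula (12) becomes
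$$A(p,\zeta^\sigma)=U-I+\eta U_\sigma-p\varepsilon I.$$
The unit vector $y_0=(\sqrt{\bar\pi_i})_i$ satisfies $Uy_0=y_0$ and $y_0^TU_\sigma y_0=\chi_\sigma$. Also $\|U_\sigma\|\le1$, because $0\le U_\sigma\le U$.

The gap between the two largest eigenvalues of $U$ is at least $\delta=1/(2NE)$. To see this, let $f$ have $\bar\pi$-mean zero and $\max|f_i|=1$. It changes by at least $1$ along some path of fewer than $N$ edges. By the Cauchy–Schwarz inequality,
$$\frac1{2E}\sum_{i<j}e_{ij}(f_i-f_j)^2\ge\delta\ge\delta\sum_i\bar\pi_if_i^2.$$

Let $y$ be a unit vector whose component orthogonal to $y_0$ has length $x$. Then
$$y^T(U-I+\eta U_\sigma)y\le-\delta x^2+\eta(\chi_\sigma+3x)\le\eta\chi_\sigma+\frac{9\eta^2}{4\delta}.$$
Together with the choice $y=y_0$, this gives
$$\eta\chi\le\Lambda(p)+p\varepsilon\le\eta\chi+\frac{9\eta^2}{4\delta}. \tag{15}$$

Here $\Gamma=-\varepsilon<0$, so $p=\kappa^*$ is a positive zero of $\Lambda$. Since $\eta\ge p^2/2$, the left inequality in (15) yields $\kappa^*\le2\varepsilon/\chi\le4\varepsilon$. For $\varepsilon\le1/4$, we therefore have $\eta\le\frac12p^2(1+p^2)\le16\varepsilon^2$ at $p=\kappa^*$. Using the right inequality as well, we obtain
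$$\chi\le\frac{2\varepsilon}{\kappa^*}\le(1+16\varepsilon^2)\big(\chi+72NE\varepsilon^2\big). \tag{16}$$

Fix $0<\vartheta'<\vartheta$. Choose $\varepsilon=1/(nNE)$, where the integer $n$ depends only on $\vartheta,\vartheta'$ and makes the right side of (16) at most $\chi\vartheta/\vartheta'$. The instance has polynomial size. If the algorithm returns $\hat\kappa$, then
$$\vartheta'\chi\le2\varepsilon\vartheta'/\hat\kappa\le\chi.$$
This approximates the maximum cut within the factor $\vartheta'$. Taking $\vartheta'$ close to $\vartheta$ and applying (F.2) completes the proof. ∎

**Remark 5.** The preprint [18] announces that Max-Cut is NP-hard to approximate beyond $\alpha$, without the Unique Games Conjecture. Given that result, the same reduction removes the conjecture from Theorem 8. None of our proofs depends on it.

**Remark 6.** For the instances above, $\kappa_c$ is the positive root of $\cosh p=1+p\varepsilon$. By (16), $\kappa^*/\kappa_c\to1/\chi$ as $\varepsilon\to0$. Large complete graphs thus show that the factor $2$ in Theorem 4 cannot be lowered. For $\varepsilon\le1$, these instances violate (S.4), although Remark 4 shows that all their systems converge almost surely.

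## IV. Numerical examples

**Example 1.** Take three modes, with Markov rate $1/2$ between any two, and let $a_i=-2$, $b_i=1$ and $\mu_{ij}=1$. Condition (S.4) holds, and $M_i(p)=1/(1+2p)$. By symmetry, $D$ in (13) may be taken to be a multiple of $I$. The maximizing cut separates one mode from the other two. The exponents are the positive roots of the following equations.

| Criterion | Equation | Exponent |
|---|---|---|
| Factor $e^{pb_i}$ per sojourn | $e^p=1+2p$ | 1.26 |
| Theorem 4 | $\cosh p=1+2p$ | 2.47 |
| LMI (13) | $\cosh p=1+8p/3$ | 2.84 |
| Exact value (11) | $\cosh^2p=(1+2p)(1+4p)$ | 2.92 |

In particular, $\mathbb E[v(t)^2]$ decays exponentially for every system with these data. For one scalar linear system with the same data, $\mathbb E[v(t)^3]$ grows exponentially.

**Example 2.** Keep these data, but let the signal follow the directed cycle $1\to2\to3\to1$ at unit rate. Formula (11) would give the positive root of $\cosh^2p=(1+2p)^3$, which is about $3.98$.

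However, Lemma 3 applied to the six nonconstant sign vectors gives $\bar\xi_{ij}=(1+2\cosh p)/3$ for $i\neq j$. By (6), every $p<\kappa^*$ satisfies $\cosh p\le1+3p$. Together with Theorem 4, this shows that $2.46<\kappa^*<3$. So Assumption 2 cannot be omitted from Theorem 5.

**Example 3.** Let two modes alternate with deterministic sojourn time $1$. Use the system of Section III-A with $\omega=\pi$ and $-b<a<0$. Then $v(n)=e^{(a+b)n}v(0)$ diverges, although $e^{pa}\cosh pb<1$ for small $p>0$. So Theorem 4 does not extend to arbitrary sojourn laws.

## V. Conclusion

For sojourn laws that are finite mixtures of exponentials, affine MUSF bounds with a negative mean growth rate guarantee a power-law tail for the overshoot. A single positive offset makes the best exponent finite. For reversible data, this exponent is given by the cut formula (11) and is attained by an explicit planar system. One LMI then recovers the Goemans–Williamson fraction of it, and under the Unique Games Conjecture it is NP-hard to guarantee more.

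For general nonreversible signals without self-transitions, we have determined the exponent only within a factor of 2. Its exact value in that case, and for general sojourn laws or nonaffine bounds, remains open.
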